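# A short convergence proof for the smoothed lower order exact penalty method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lian and Niu smoothed the lower order exact penalty function of order $k\in[\frac12,1)$ and proved a global convergence theorem for the resulting algorithm. We give a shorter, self-contained proof. The objective is assumed coercive, the subproblems are solved globally and have bounded optimal values, and the update factors $a$, $b$ of the smoothing and penalty parameters satisfy $a^{2k-1}b<1$. The key observation is that the smoothed penalty lies above the non-smooth one once the smoothing parameter is small. A single inequality then bounds the iterates and controls both the feasibility and the objective value of their limit points. The functions defining the problem need only be continuous, and the solution set need not be finite.

**MSC:** 90C30

**Keywords:** Lower order penalty function; Smoothing method; Upper approximation; Global convergence

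## 1 Introduction

This paper concerns the problem

$$
\min f_0(x)\quad\text{s.t. } f_i(x)\le 0,\quad i=1,\dots,m, \tag{P}
$$

in which $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ are continuous. Its feasible set is written $X_0$.

Penalty methods replace (P) by unconstrained problems. One family of penalty functions is

$$
\varphi_{q,k}(x)=f_0(x)+qV(x),\qquad V(x)=\sum_{i=1}^m\bigl(\max\{f_i(x),0\}\bigr)^k, \tag{1.1}
$$

with $q>0$ and $0<k\le1$. The function $V$ is continuous and nonnegative, and it vanishes exactly on $X_0$. The choice $k=1$ gives Zangwill's $l_1$ penalty function [1]. Wu *et al.* [2] studied exactness in the lower order case $k<1$.

Since (1.1) is generally not differentiable, smoothings were developed for $k=\frac12$ in [2, 3] and for other orders in [4, 5]. The main theorem of Lian and Niu [5, Theorem 3.1] establishes the global convergence of an algorithm based on their smoothing. Their proof is elementary and has three stages. Boundedness is proved by contradiction. Feasibility is proved by a second contradiction, which selects a violated constraint, a threshold and a subsequence, and compares the iterates with a feasible point. Another comparison gives optimality.

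There are also general approaches to such results. The textbook theorem [6, Chap. 13] treats a fixed penalty term, whereas the term in [5] changes at every iteration. Dolgopolik [7, Sect. 5] develops a theory of approximations of penalty terms, including upper approximations, that unifies many convergence theorems for smoothing methods. We make no line-by-line comparison with that theory. One can also verify epi-convergence, invoke a theorem on limits of minimizers ([8, Chap. 7], [9, Theorem 3.7]), and prove boundedness separately.

Our proof starts from a fact not recorded in [5]: for small smoothing parameters, their smoothed function lies above (1.1) everywhere. We can therefore estimate all late iterates with one fixed continuous function and pass to the limit by continuity. This removes both arguments by contradiction, the selection of a constraint and a threshold, and one of the two comparisons. It needs no general convergence theorem and no prior knowledge that $X_0$ is nonempty.

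The other ingredients are classical. Comparison with a feasible point is standard in penalty theory [6], and freezing an increasing parameter before taking a limit is the usual device for monotone epi-limits [8, Chap. 7]. The contribution is the observation above and the shorter argument it allows. No cited result is used in the proofs.

Section 2 recalls the smoothing and gives the two bounds we need. Section 3 states the algorithm and proves the theorem. Section 4 shows by example that the condition on the parameters cannot be dropped, and Section 5 concludes.

## 2 The smoothed penalty function

We need only the first part of the standing assumption of [5].

**Assumption 2.1** The function $f_0$ is coercive: $f_0(x)\to+\infty$ as $\|x\|\to\infty$. Equivalently, its sublevel sets are bounded.

Fix $k\in[\frac12,1)$. For $\epsilon>0$ and $q>0$, the smoothing of [5] is

$$
p_{k,\epsilon}(t)=
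\begin{cases}
0, & t\le-\epsilon^k,\\[2pt]
\frac k2\epsilon^{-1}(t+\epsilon^k)^2, & -\epsilon^k<t<0,\\[2pt]
(t+\epsilon)^k+\frac k2\epsilon^{2k-1}-\epsilon^k, & t\ge0,
\end{cases} \tag{2.1}
$$

$$
\varphi_{q,k,\epsilon}(x)=f_0(x)+q\sum_{i=1}^m p_{k,\epsilon}\bigl(f_i(x)\bigr). \tag{2.2}
$$

**Lemma 2.1** *Let $q>0$ and $\epsilon>0$.*

(1) *If $\epsilon^{1-k}\le\frac k2$, then $\varphi_{q,k,\epsilon}(x)\ge f_0(x)+qV(x)$ for all $x\in\mathbb R^n$.*

(2) *If $z\in X_0$, then $\varphi_{q,k,\epsilon}(z)\le f_0(z)+\frac{mk}2\,q\,\epsilon^{2k-1}$.*

*Proof* For $t\le0$, formula (2.1) gives $0\le p_{k,\epsilon}(t)\le\frac k2\epsilon^{2k-1}$. The condition in (1) is equivalent to $\frac k2\epsilon^{2k-1}\ge\epsilon^k$, so under it $p_{k,\epsilon}(t)\ge(t+\epsilon)^k\ge t^k$ for $t>0$. Both claims follow by putting $t=f_i(x)$, or $t=f_i(z)$, and summing over $i$. □

## 3 The smoothing method

The algorithm of [5] is the following.

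**Algorithm 3.1**

Step 1. Choose $x^0\in\mathbb R^n$, $k\in[\frac12,1)$, $\epsilon_0>0$, $q_0>0$ and $0<a<1<b$. Set $j=0$.

Step 2. Starting from $x^j$, find a global minimizer $x^{j+1}$ of $\varphi_{q_j,k,\epsilon_j}$ over $\mathbb R^n$.

Step 3. Set $\epsilon_{j+1}=a\epsilon_j$ and $q_{j+1}=bq_j$, increase $j$ by one, and return to Step 2.

*Remark* We always have $\epsilon_j\to0$ and $q_j\to\infty$. If $a^{2k-1}b<1$, then also

$$
q_j\epsilon_j^{2k-1}=q_0\epsilon_0^{2k-1}\bigl(a^{2k-1}b\bigr)^j\to0. \tag{3.1}
$$

**Theorem 3.1** *Let Assumption 2.1 hold, and let $\{x^{j+1}\}$ be generated by Algorithm 3.1 with $a^{2k-1}b<1$. Suppose that the values $v_j=\varphi_{q_j,k,\epsilon_j}(x^{j+1})$ are bounded. Then*

(1) *the sequence $\{x^{j+1}\}$ is bounded;*

(2) *each of its limit points is an optimal solution of* (P).

*Proof* Fix $q\ge0$. For all large $j$ we have $q_j\ge q$ and $\epsilon_j^{1-k}\le\frac k2$, so Lemma 2.1(1) gives

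$$
f_0(x^{j+1})+qV(x^{j+1})\le v_j. \tag{3.2}
$$

(1) Take $q=0$ in (3.2) and use Assumption 2.1.

(2) Let $x^*$ be a limit point. By (3.2) and continuity,

$$
f_0(x^*)+qV(x^*)\le\limsup_{j\to\infty}v_j<\infty .
$$

This holds for every $q\ge0$, so $V(x^*)=0$, that is, $x^*\in X_0$. For any $z\in X_0$, Step 2, Lemma 2.1(2) and (3.1) now give

$$
f_0(x^*)\le\limsup_{j\to\infty}v_j\le\limsup_{j\to\infty}\varphi_{q_j,k,\epsilon_j}(z)\le f_0(z). \qquad\square
$$

Theorem 3.1 contains [5, Theorem 3.1]. That theorem has the same conclusions and additionally assumes that the $f_i$ are twice continuously differentiable, that (P) has finitely many solutions, and that $\varphi_{q,k,\epsilon}$ has a minimizer whenever $q\ge q_0$ and $0<\epsilon\le\epsilon_0$.

The following supplement shows when the algorithm is well defined and when its values are bounded.

**Corollary 3.1** *Under Assumption 2.1, the minimizer required in Step 2 always exists. If also $a^{2k-1}b<1$, then $\{v_j\}$ is bounded if and only if $X_0\ne\emptyset$.*

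*Proof* The pieces in (2.1) are nonnegative and agree at the breakpoints. Hence $\varphi_{q,k,\epsilon}$ is continuous and at least $f_0$, so it is coercive and attains its minimum.

If $z\in X_0$, then

$$
\min_{\mathbb R^n}f_0\le v_j\le f_0(z)+\tfrac{mk}2\,q_j\epsilon_j^{2k-1},
$$

and $\{v_j\}$ is bounded by (3.1). Conversely, if $\{v_j\}$ is bounded, Theorem 3.1 shows that the iterates have a limit point and that it lies in $X_0$. □

## 4 An example

Conclusion (2) of Theorem 3.1 can fail for every choice of parameters with $a^{2k-1}b\ge1$. The example uses an isolated feasible point. A similar cubic constraint illustrates instability under perturbation in [9, Sect. 1].

**Example 4.1** Choose any parameters in Step 1 with $a^{2k-1}b\ge1$, and put $c=\frac k2q_0\epsilon_0^{2k-1}$. Take the one-dimensional problem

$$
\min f_0(x)=\tfrac c8x^2\quad\text{s.t. } f_1(x)=x^2(1-x)\le0 .
$$

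The objective is coercive, $X_0=\{0\}\cup[1,\infty)$, and $0$ is the only optimal solution.

For $x\le1$ we have $f_1(x)\ge0$, and hence

$$
\varphi_{q_j,k,\epsilon_j}(x)\ge\tfrac k2q_j\epsilon_j^{2k-1}\ge c .
$$

On the other hand, $f_1(2)=-4$, so $\varphi_{q_j,k,\epsilon_j}(2)=c/2$ as soon as $\epsilon_j^k\le4$. For all such $j$ it follows that $x^{j+1}>1$ and $0\le f_0(x^{j+1})\le v_j\le c/2$. Thus $\{v_j\}$ is bounded and the iterates eventually lie in $(1,2]$. They have limit points, and none of these is optimal.

When $k=\frac12$, we always have $a^{2k-1}b=b>1$. The hypothesis of the convergence theorem, here and in [5], can therefore be met only when $k>\frac12$. Example 4.1 shows that the algorithm can indeed fail at $k=\frac12$.

## 5 Concluding remarks

For small $\epsilon$, the Lian–Niu smoothing is an upper approximation of the lower order penalty function. This reduces their convergence theorem to inequality (3.2) and one comparison with a feasible point. The argument applies to continuous data with a coercive objective, provided that $a^{2k-1}b<1$ and the subproblem values are bounded. As in [5], it requires global minimizers of the subproblems and makes no claim about iterates that are only local minimizers or stationary points.
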